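\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Risk}{\mathcal R_T}
\newcommand{\Rstar}{\mathcal R_T^{\star}}

\title{\textbf{Boundary Avalanches: The Price of Privacy for LSR Retrieval from Random Memories}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
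\maketitle

\begin{abstract}
A log-sum-ReLU (LSR) dense associative memory retrieves by repeatedly averaging the memories inside a hard boundary, so a small perturbation can switch memberships. We ask how these switches spread in a random high-dimensional bank, and how much of their effect a differentially private mechanism can avoid. We consider $n$ memories drawn uniformly from a sphere in $\R^d$, with a constant fraction active at each update. Replacing one active memory switches order $d^{1-2^{-t}}$ memberships after $t$ updates, and at least order $d$ after $\log_2\log_2d$ updates. For a fixed horizon $T\ge2$ and $1\le\varepsilon\lesssim\sqrt d$, we deduce that the optimal mean squared error of $(\varepsilon,\delta)$-private retrieval is $(d/n)^2\varepsilon^{-2^{2-T}}$, up to logarithmic factors. The constant in the lower bound does not depend on $T$, so the budget needed to improve substantially on $(d/n)^2$ is doubly exponential in the horizon. A polynomial-time mechanism, THAW, attains the rate, while the naive noisy recursion has the exponent $2^{1-T}$. On these banks, the best possible treatment of the boundary is therefore worth exactly one update.
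\end{abstract}

\section{Introduction}

Dense associative memories store patterns in an energy landscape and retrieve them by descent. The log-sum-ReLU (LSR) energy of \citet{hoover} has compactly supported interactions. Its update moves the state to the mean of the memories within a fixed radius, which is the Epanechnikov mean shift iteration \citep{huang}. Recently, \citet{qushi} began the study of this iteration under differential privacy (DP). They observed that the update jumps when a memory crosses the retrieval boundary, and they designed the BRACE mechanism to correct such jumps using an internal copy of the clean trajectory.

Their theory does not measure the cost of the boundary on ordinary data. Their worst-case rates, $r^2$ and $T^2r^2$ for radius $r$ and horizon $T$, are also attained by returning the query unchanged. Their limit theorem for regular laws fixes the dimension, and there the correction is asymptotically never activated. Related work treats private means \citep{cai}, private modes of smooth kernel estimates \citep{auddy}, and private regression when the dimension is proportional to the sample size \citep{dtz}.

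The theory of binary neural networks suggests that the boundary should matter in high dimension. Mean-field calculations predict that hard switching turns a small discrepancy into its square root \citep{vvs,keup}. \citet{jsz} prove and use this law for feed-forward sign networks with independent weights in each layer. LSR retrieval has no such independence, because every update uses the same bank both to select memories and to average them. We are led to the following question:

\textit{How quickly does the influence of one memory spread through the retrieval boundary of a random bank, and how much of the resulting error can any private mechanism avoid?}

We answer both parts for independent memories of equal norm. Our contributions are the following.
\begin{enumerate}
\item We prove an avalanche law. Redrawing $k$ memories switches order $d(k/d)^{2^{-t}}$ memberships after $t$ updates. The law holds down to $k=1$, with constants independent of $t$ (Theorem~\ref{thm:avalanche}).
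\item We show that every private mechanism, including BRACE, has risk at least of order $(d/n)^2\varepsilon^{-2^{2-T}}$ for $1\le\varepsilon\lesssim\sqrt d$. Each further update halves the exponent of the privacy budget (Theorem~\ref{thm:lower}).
\item We propose \textbf{THAW} (\textbf{TH}ermal \textbf{A}ssignment with a \textbf{W}ithheld state), which is private on every bank and attains this exponent. The naive recursion attains exactly half of it (Theorems~\ref{thm:privacy} and~\ref{thm:upper}). For fixed $T$, we determine the optimal risk up to logarithms for all $\varepsilon\lesssim\sqrt d$ (Corollary~\ref{cor:rate}).
\end{enumerate}

As in the analysis of approximate message passing \citep{bolthausen,bayati}, we condition on the linear observations made by the iteration. Spherical memories are not Gaussian, and the perturbations that we follow vanish as $d$ grows. We therefore use only a symmetry of the conditional law, namely its invariance under the binary collisions of \citet{kac}.

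\section{Preliminaries and Problem Setup}

Let $D=(X_1,\dots,X_n)\in(\R^d)^n$ be the private bank. The query $q$, the radius $r$ and the horizon $T$ are public. The \emph{gate} at $z$ and the LSR update are
\[
I(D,z)=\{i\in[n]:\|X_i-z\|\le r\},\qquad
\Phi_D(z)=\frac1{|I(D,z)|}\sum_{i\in I(D,z)}X_i,
\]
with $\Phi_D(z)=z$ for an empty gate. The clean trajectory is $z_0=q$, $z_{t+1}=\Phi_D(z_t)$. We write $I_t=I(D,z_t)$.

\begin{definition}[Differential privacy \citep{dmns}]
A mechanism $\mathcal M(D)=(Y_1,\dots,Y_T)$ is $(\varepsilon,\delta)$-DP if
$\PP\{\mathcal M(D)\in F\}\le e^\varepsilon\PP\{\mathcal M(D')\in F\}+\delta$
for all measurable $F$ and all $D,D'\in(\R^d)^n$ that differ in one record.
\end{definition}

Let $P$ be the uniform law on the sphere $\{x:\|x\|^2=d\}$. Privacy is required on every bank, and accuracy is measured under $P$:
\[
\Risk(\mathcal M)=\E_{D\sim P^n,\mathcal M}\|Y_T-z_T(D)\|^2,\qquad
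\Rstar(\varepsilon,\delta)=\inf_{\mathcal M:\,(\varepsilon,\delta)\text{-DP}}\Risk(\mathcal M).
\]
The mechanism may know $P$, so lower bounds on $\Rstar$ apply to the minimax risk over every class containing $P$.

A point $x$ of the sphere is in the gate at $z$ exactly when its \emph{margin}
\[
g_z(x)=\ip xz-\theta(z),\qquad \theta(z)=\tfrac12(\|z\|^2+d-r^2),
\]
is nonnegative. Put $\Phi_P(z)=\E[X\mid g_z(X)\ge0]$ and $\hat q=q/\|q\|$. By symmetry, the population trajectory $\bar z_0=q$, $\bar z_{t+1}=\Phi_P(\bar z_t)$ has the form $\bar z_t=\mu_t\hat q$. Its gates are the caps $\{\ip x{\hat q}\ge\tau_t\}$, where $\tau_t=\theta(\bar z_t)/\mu_t$.

\begin{assumption}[Nondegenerate retrieval]\label{ass}
For a constant $K\ge2$ and a sufficiently large $C_0=C_0(K)$:

\textup{(i)} $|r^2-d|\le K$, and for all distinct $s,t\in\{0,\dots,T\}$,
\[
K^{-1}\le\mu_t\le K,\qquad |\mu_t-\tau_t|\ge K^{-1},\qquad |\tau_t-\tau_s|\ge K^{-T}.
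\]

\textup{(ii)} $\min\{d,n/d\}\ge C_0^T$ and $\log n\le d^{1/4}$.
\end{assumption}

Condition (i) says that the population gates have constant mass, respond to radial motion, and are distinct. For large $d$, it holds with $K=20$ and every $T$ when $r=\sqrt d$ and $\|q\|=1$ (Appendix~\ref{app:example}). Condition (ii) permits $n$ proportional to $d$ at a fixed horizon, and $T\asymp\log d$ when $n=d^2$.

Assumption~\ref{ass} is in force throughout. Positive constants $c,C$ depend only on $K$ and may change between occurrences. We write
\[
\gamma=d/n,\qquad \ell=\log(n/d).
\]

\section{The Challenge in High Dimension: Boundary Avalanches}

A heuristic count suggests what to expect. Two states at distance $a/n$ should disagree on about $a$ memberships. For $a\le d$, the switched memories should be nearly orthogonal, so their signed sum has norm about $\sqrt{ad}$. The next two states are then at distance about $\sqrt{ad}/n$. This gives the recursion
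\begin{equation}\label{eq:a}
a_0=k,\qquad a_{t+1}=\sqrt{a_td},\qquad\text{that is,}\qquad a_t=d\,(k/d)^{2^{-t}}.
\end{equation}
Uniform convergence cannot justify the first step, because its error is at least of order $d$ memberships. The prediction is nevertheless correct.

Let $D'$ be obtained from $D\sim P^n$ by redrawing the first $k$ memories independently, and let primes denote its trajectory and gates. Put $p_0=P(g_q\ge0)$ and
\[
\mathcal A=\{|I_0\cap[k]|\ge p_0k/2\}.
\]
Since $|I_0\cap[k]|\le k$ has mean $p_0k$, we have $\PP(\mathcal A)\ge p_0/2\ge c$. For $k=1$, the event says that the replaced memory is initially active.

\begin{theorem}[Boundary avalanche]\label{thm:avalanche}
Let $1\le k\le d$. Outside an event of probability $Ce^{-c\sqrt{kd}}$, the following hold for $1\le t\le T$.

\textup{(i)} On $\mathcal A$, both $n\|z_t'-z_t\|$ and $|I_t\triangle I_t'|$ are at least $ca_t$.

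\textup{(ii)} If $a_{t-1}\le cd/\ell$, both are at most $Ca_t$.
\end{theorem}

\begin{remark}
\textbf{One memory.} Fix $T$ and a large ratio $n/d$. Replacing one active memory moves the successive states by order $n^{-1/2},n^{-1/4},n^{-1/8},\dots$. For an update with a bounded Lipschitz constant and the same one-step sensitivity, all these displacements would be $O(n^{-1/2})$.

\textbf{Saturation.} For $k=1$ and $T=\lceil\log_2\log_2d\rceil$, we have $a_T\ge d/2$. This horizon is permitted already for $n=d\operatorname{polylog}d$. The influence of one memory has then grown by a factor of order at least $\sqrt d$.
\end{remark}

\section{Proposed Method: THAW}

Both mechanisms below first apply to each record the projection $\Pi$ onto the centered ball of radius $\sqrt d$. This has no effect under $P$. Let $m_0=\lceil p_*n\rceil$, where the constant $p_*>0$ is specified in Appendix~\ref{app:wedge}. For $J\subseteq[n]$, set
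\[
w_i^J=\frac{\mathbf 1\{i\in J\}}{\max\{|J|,m_0\}},\qquad \avg(J)=\sum_iw_i^JX_i.
\]
Given gates $J_0,\dots,J_{T-1}$, the releases are
\begin{equation}\label{eq:release}
Y_0=q,\qquad Y_{t+1}=\Pi\bigl(\avg(J_t)+\xi_{t+1}\bigr),\qquad
\xi_{t+1}\sim\mathcal N\Bigl(0,\frac{8Td}{m_0^2\rho}\,\mathrm{Id}\Bigr).
\end{equation}
The \emph{naive recursion} $\mathcal M_\rho^{\rm naive}$ takes $J_t=I(D,Y_t)$.

THAW changes only $J_1$. It computes each margin from the unreleased state $z_1$ and randomizes the memberships directly. Only memories close to the boundary then consume privacy. With a sufficiently large constant $C_2$, set
\[
\Lambda=4\sqrt{d\log n},\qquad \Delta=\frac{9\Lambda}{m_0},\qquad
\vartheta=\frac{C_2d\log n}{n\varepsilon},\qquad \Psi_0=\frac{\varepsilon\vartheta^2}{4e^3\Delta^2}.
\]

\medskip\noindent\textbf{Step 1: Compute clipped margins.}
Let $J_0=I(D,q)$ and $w=w^{J_0}$. Put $G_{ii}=d$, and for $i\ne j$ let $G_{ij}$ be $\ip{X_i}{X_j}$ clipped to $[-\Lambda,\Lambda]$. Set
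\[
\hat g_i=(Gw)_i-\tfrac12(w^\top Gw+d-r^2).
\]

\noindent\textbf{Step 2: Test the boundary population.}
Let $\Psi=1+\sum_ie^{-|\hat g_i|/\vartheta}$. If $\log\Psi+\mathrm{Lap}(4/\varepsilon)>1+\log\Psi_0$, output $(q,\dots,q)$ and stop.

\medskip\noindent\textbf{Step 3: Draw the gate.}
Put each $i$ in $J_1$ independently with probability $(1+e^{-\hat g_i/\vartheta})^{-1}$. The set $J_1$ is not released.

\medskip\noindent\textbf{Step 4: Release.}
Run \eqref{eq:release} with $\rho=\varepsilon/8$, using $J_t=I(D,Y_t)$ for $t\ge2$.

\begin{remark}
\textbf{Cost.} THAW takes $O(n^2d+Tnd)$ arithmetic operations and needs no search over neighboring banks.

\textbf{Ingredients.} Step 2 is propose-test-release \citep{dl}. Charging only for queries near a threshold is the principle of the sparse vector technique \citep{hr}. Independent inclusion based on pairwise scores also appears in FriendlyCore \citep{friendly}.
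\end{remark}

\section{Theoretical Results}

\subsection{DP Guarantee of THAW}

\begin{theorem}[Privacy]\label{thm:privacy}
For $0<\varepsilon\le\sqrt d$, THAW is $(\varepsilon,e^{-\varepsilon/4})$-DP. For $0<\delta<1$, the naive recursion is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\end{theorem}

The second guarantee is the Gaussian calibration used by \citet{qushi}. It gives $\rho\asymp\varepsilon$ when $\varepsilon\ge\log(1/\delta)$.

\subsection{A Lower Bound for Every Mechanism}

\begin{theorem}[Doubly exponential price of privacy]\label{thm:lower}
If $1\le\varepsilon\le c\sqrt d$ and $\delta\le1/d$, then
\[
\Rstar(\varepsilon,\delta)\ge c\,\gamma^2\,\varepsilon^{-2^{2-T}}.
\]
\end{theorem}

\begin{remark}
Halving this bound from its value at $\varepsilon=1$ requires $\varepsilon\ge2^{2^{T-2}}$. Once $T\ge\log_2\log_2d$, no budget up to $c\sqrt d$ brings the risk below a constant multiple of $\gamma^2$. By comparison, the Gaussian mechanism releases a single average with risk $O(\gamma^2/\rho)$.
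\end{remark}

\subsection{Matching Upper Bounds}

\begin{theorem}[Risks of the two mechanisms]\label{thm:upper}
\textup{(i) THAW.} Let $T\ge2$, $C\log n\le\varepsilon\le\sqrt d$ and $\varphi=(\log n/\varepsilon)^{2^{2-T}}$. Then $\Risk(\mathrm{THAW})\le C^T\ell^4\gamma^2\varphi$. If $\varphi\le c/\ell$, then
\[
\Risk(\mathrm{THAW})\le C\gamma^2\Bigl(\frac{\log n}{\varepsilon}\Bigr)^{2^{2-T}}.
\]

\textup{(ii) Naive recursion.} Let $CT\le\rho\le d$. Then
\[
\Risk(\mathcal M^{\rm naive}_\rho)\ge c\,\gamma^2\rho^{-2^{1-T}}.
\]
The reverse inequality holds, with $C$ in place of $c$, if $\rho^{-2^{1-T}}\le c/\ell$.
\end{theorem}

\begin{corollary}[Optimal risk across budgets]\label{cor:rate}
Let $T\ge2$, $\delta=n^{-2}$ and $0<\varepsilon\le c\sqrt d$. Then $C^{-T}\psi\le\Rstar(\varepsilon,\delta)\le C^T(\log n)^5\psi$, where
\[
\psi=\begin{cases}
\gamma,&\varepsilon\le\sqrt\gamma,\\
\gamma^2\varepsilon^{-2},&\sqrt\gamma\le\varepsilon\le1,\\
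\gamma^2\varepsilon^{-2^{2-T}},&\varepsilon\ge1.
\end{cases}
\]
\end{corollary}

\begin{remark}
\textbf{Where the boundary matters.} For $\sqrt\gamma\le\varepsilon\le1$, retrieval at a fixed horizon has the usual privacy cost of one mean. Above $\varepsilon=1$, the exponent depends on the horizon.

\textbf{The value of correction.} The optimal exponent at horizon $T$ equals the naive exponent at horizon $T-1$. For example, take $T=3$ and $\varepsilon=d^{1/3}$. Up to logarithms, the optimal risk is $\gamma^2\varepsilon^{-1/2}$, and the naive risk is $\gamma^2\varepsilon^{-1/4}$. Withholding the first state achieves this gain. By Theorem~\ref{thm:lower}, withholding the entire trajectory cannot improve the exponent further.
\end{remark}

\section{Conclusion and Limitations}

Boundary instability occurs in random spherical banks without any adversarial placement of memories. It follows a square-root law, which determines both the optimal private error and the benefit of boundary correction. Our results concern uniform spherical memories, gates of constant mass, and horizons up to a constant multiple of $\log\min\{d,n/d\}$. They do not describe retrieval after convergence. The collision argument uses rotational symmetry and does not cover binary patterns. As in \citet{qushi}, the target is the trajectory of the observed bank, so the lower bounds do not concern estimation of a population mode. Logarithmic gaps remain, and the advantage of THAW is proved only for budgets above a power of $\log n$. We report no experiments.

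\clearpage
\appendix

Appendix~\ref{app:uniform} controls the bank at coarse scales, and Appendix~\ref{app:collisions} transfers that control to fine scales. The remaining appendices prove the results in the order stated. We use
\[
\lambda=K^{-T},\qquad \sigma_*=\gamma^{3/5},\qquad \eta_*=\gamma^{4/5},\qquad M=C_1\sqrt\ell,
\]
where $C_1\ge\max\{8,2K\}$ is a large constant. The constant $C_0$ is chosen last. Thus $d$ and $1/\gamma$ are large, $T\le\ell$, and every constant $C$ below satisfies $C^T\ell^2\le\gamma^{-1/100}$ and $C^T\le d^{1/100}$.

\section{Uniform estimates}\label{app:uniform}

\subsection{Spherical marginals and concentration}

\textbf{(S1)} For $j\le3$ and $d'\ge d/2$, the first $j$ coordinates of a uniform point on the sphere of radius $\sqrt{d'}$ in $\R^{d'}$ have density
$\phi(v)\propto(1-\|v\|^2/d')_+^{(d'-j-2)/2}$.
Hence $\phi(v)\le Ce^{-\|v\|^2/4}$, the density is bounded below on fixed compact sets, and $\|\nabla\log\phi(v)\|\le2\|v\|$ for $\|v\|^2\le d'/2$. One coordinate exceeds $x$ in absolute value with probability at most $2e^{-x^2/2}$.

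\textbf{(S2)} Let $\zeta_j$ be independent and uniform on centered spheres with radii in $[\sqrt d/2,\sqrt d]$, in subspaces of dimension at least $d/2$. For a fixed vector $o$ and fixed scalars $w_j$,
\[
\PP\Bigl\{\Bigl\|o+\sum_jw_j\zeta_j\Bigr\|<c\sqrt d\,\|w\|\Bigr\}\le Ce^{-cd}.
\]
Indeed, these spheres have bounded logarithmic Sobolev constants. An $L$-Lipschitz function $f$ on their Euclidean product therefore satisfies $\PP\{|f-\E f|>x\}\le2e^{-cx^2/L^2}$ \citep[Chapter~5]{ledoux}. The norm above has $L=\|w\|$ and $\E f^2\ge d\|w\|^2/4$. Its variance is at most $C\|w\|^2$, so $\E f\ge\sqrt d\|w\|/3$, which proves the claim.

\subsection{The example \texorpdfstring{$r=\sqrt d$, $\|q\|=1$}{r = sqrt d}}\label{app:example}

Here $\tau_t=\mu_t/2$ and $\mu_{t+1}=f_d(\mu_t/2)$, where $f_d(\tau)=\E[\ip X{\hat q}\mid\ip X{\hat q}\ge\tau]$. By (S1), $f_d$ converges in $C^1([1/2,1])$ to its standard normal counterpart $f$. We have $f(1/2)>1.14$, $f(1)<1.53$, and $f'=f\cdot(f-\tau)>0.59$ on this interval. For large $d$, the map $\mu\mapsto f_d(\mu/2)$ thus sends $[1,2]$ into $[1.1,2]$ with derivative at least $1/4$. Consequently $\mu_t\in[1,2]$ and $\tau_{t+1}-\tau_t\ge4^{-t}/20$. This gives Assumption~\ref{ass}(i) with $K=20$.

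\subsection{Wedges}\label{app:wedge}

Write $\tau(z)=\theta(z)/\|z\|$, and let $\mathcal Z_t$ be the ball of radius $c_1\le1/(4K)$ about $\bar z_t$. Choose the constant $c_1$ so that every $z\in\mathcal Z_t$ satisfies
\[
(2K)^{-1}\le\|z\|\le2K,\qquad \bigl|\tau(z)-\|z\|\bigr|\ge(2K)^{-1}.
\]
On these balls $|\tau(z)|\le C$, so $P(g_z\ge0)\ge2p_*$ for a constant $p_*>0$. Also $\Phi_P(z)=f_d(\tau(z))z/\|z\|$ is $C$-Lipschitz there.

Call $h(x)=\ip xu+b$ \emph{admissible} if $\|u\|\le1$ and $|b|\le2K$. For $z\in\mathcal Z_t$, define the wedges
\[
W_\eta=\bigl\{x:\mathbf 1\{g_z(x)\ge0\}\ne\mathbf 1\{g_z(x)+\eta h(x)\ge0\}\bigr\}.
\]
They increase with $\eta$. For distinct $y,z\in\mathcal Z_t$, the function
\begin{equation}\label{eq:h}
h=\frac{g_y-g_z}{\|y-z\|}=\Bigl\langle\,\cdot-\frac{y+z}2,\,u\Bigr\rangle,\qquad u=\frac{y-z}{\|y-z\|},
\end{equation}
is admissible, and the gates at $y$ and $z$ disagree exactly on $W_{\|y-z\|}$.

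\begin{lemma}\label{lem:wedge}
For admissible $h$, unit $v$ and $\eta>0$, we have $\E[(1+|\ip Xv|)\mathbf 1_{W_\eta}(X)]\le C\eta$. For $h$ as in \eqref{eq:h}, we also have $P(W_{\eta_*})\ge4c_2\eta_*$ with a constant $c_2>0$.
\end{lemma}

\begin{proof}
Project onto a three-dimensional space containing $z,u,v$. We have $W_\eta\subseteq\{|g_z|\le\eta|h|\}$. In the shell between radii $j-1$ and $j$, the wedge therefore lies in a slab of width $C\eta j$. Summing the density bound of (S1) over $j$ gives the first claim.

For the second, write $u=\alpha z/\|z\|+\beta u'$ with a unit vector $u'\perp z$. Use the coordinates $x_1=\ip xz/\|z\|$ and $x_2=\ip x{u'}$. At $x_1=\tau(z)$, the value of $h$ is
\[
h_0=\alpha(\tau(z)-\|z\|)+\beta x_2-\|y-z\|/2.
\]
For $x_2$ in one of $[1,2]$ and $[-2,-1]$, the first two terms have the same sign, and $|h_0|\ge|\alpha|/(2K)+|\beta|-c_1\ge1/(4K)$. The section of $W_{\eta_*}$ at such an $x_2$ is an interval with endpoint $\tau(z)$ and length $\eta_*|h_0|/(\|z\|+\eta_*\alpha)\ge c\eta_*$. The density is bounded below there.
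\end{proof}

\subsection{A good event for the bank}

Pool the rows of $D$ with at most $d$ further independent rows. Let $P_n$ be the empirical law of $D$. Let $\mathcal E$ be the event that the following hold.

\textbf{(E1)} Distinct pooled rows satisfy $|\ip{X_i}{X_j}|\le d/10$. For every nonempty set $A$ of pooled rows and every unit $v$,
\[
\sum_{i\in A}\ip{X_i}v^2\le C\{d+|A|\log(2en/|A|)\}.
\]

\textbf{(E2)} Every Boolean combination $H$ of three half-spaces satisfies
\[
|P_n(H)-P(H)|\le C\sqrt{\gamma\ell P(H)}+C\gamma\ell.
\]

Then $\PP(\mathcal E^c)\le Ce^{-cd}$. The pairwise bound follows from (S1). For fixed $A$, the squared operator norm of its rows is at most $C(d+|A|+x)$ with probability at least $1-2e^{-x}$ \citep[Theorem~4.6.1]{vershynin}. Take $x=d+2|A|\log(2en/|A|)$ and sum over $A$. Finally, the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{bbl} give
\[
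|P_n(H)-P(H)|^2\le C\max\{P_n(H),P(H)\}\,\frac{\log S(2n)+d}{n}
\]
uniformly with probability $1-Ce^{-d}$, where $S$ is the growth function of the class. Here $\log S(2n)\le Cd\ell$, which yields (E2).

Work on $\mathcal E$. For large $C_1$, (E1) and Cauchy--Schwarz give:

\textbf{(E3)} For every unit $v$, fewer than $d$ rows have $|\ip{X_i}v|>M$. The sum of $|\ip{X_i}v|$ over any $3d$ rows is at most $CdM$.

By (E2), a gate centered in $\mathcal Z_t$ has at least $3p_*n/2$ members, even after $O(d)$ changes. The means over two sets $I,J$ of pooled rows satisfy
\begin{equation}\label{eq:identity}
\bar X_J-\bar X_I=\frac1{|J|}\sum_{i\in I\triangle J}\pm(X_i-\bar X_I).
\end{equation}
If $|J|\ge p_*n$, $\|\bar X_I\|\le C$ and $|I\triangle J|\le a\le n$, then (E1) gives
\begin{equation}\label{eq:sparse}
n\|\bar X_J-\bar X_I\|\le C\sqrt{ad+a^2\log(2en/a)}.
\end{equation}
This is at most $C\sqrt{ad}$ for $a\le d/\ell$, and at most $CdM$ for $a=O(d)$.

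\begin{lemma}\label{lem:coarse}
On $\mathcal E$, let $y_0=q$. Suppose that $\|y_{t+1}-\Phi_D(y_t)\|\le x$ whenever $y_t\in\mathcal Z_t$, where $x\le\sqrt\gamma$. Then $y_t,z_t\in\mathcal Z_t$ for $t\le T$, and
\[
\|z_t-\bar z_t\|\le C^T\ell\sqrt\gamma,\qquad \|y_t-z_t\|\le C^T(x+\gamma\ell^{3/2}).
\]
\end{lemma}

\begin{proof}
Fix a unit $v$. Truncate $\ip{X_i}v$ at $\pm M$, and write its positive and negative parts as integrals of half-space indicators over $[0,M]$. By (E3) and (S1), truncation changes an empirical or population integral by at most $C\gamma M$. Applying (E2) under the integral, first on a gate and then on a wedge, gives for $y,z\in\mathcal Z_t$
\[
\|\Phi_D(z)-\Phi_P(z)\|\le C\ell\sqrt\gamma,\qquad
\|\Phi_D(y)-\Phi_D(z)\|\le C\|y-z\|+C\gamma\ell^{3/2}.
\]
The second bound uses \eqref{eq:identity}, Lemma~\ref{lem:wedge} and $P_n(H)\le2P(H)+C\gamma\ell$. Now induct on $t$, using that $\Phi_P$ is Lipschitz. Both resulting bounds are below $c_1/2$, so the states remain in $\mathcal Z_t$.
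\end{proof}

\section{Pair collisions}\label{app:collisions}

Fix a set of \emph{explored} rows of $D$. Let $\omega$ contain all other rows and all auxiliary randomness, and assume it is independent of the explored rows. A \emph{transcript} $\mathcal H$ consists of $\omega$ and a fixed number of successive observations. Each is of one of two kinds:
\begin{enumerate}
\item the products $\ip{X_i}v$ for all explored $i$;
\item the sum $\sum_{i\in A}X_i$ over a set $A$ of explored indices.
\end{enumerate}
The vector $v$ or set $A$ is a measurable function of what precedes it. Let $V$ be the span of the vectors used. Two explored indices are \emph{alike} if each set used contains both or neither. Our transcripts use at most $2T+2$ vectors and $2T$ sets, so there are at most $4^T$ classes of alike indices.

A \emph{collision} of $i,j$ replaces $(X_i,X_j)$ by $(OX_i,OX_j)$. Here $O$ is Haar distributed among the orthogonal maps that fix $U_{ij}=V+\R(X_i+X_j)$ pointwise.

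\begin{lemma}\label{lem:collision}
A collision of alike indices preserves the transcript and, almost surely, the conditional law of the explored rows given $\mathcal H$.
\end{lemma}

\begin{proof}
It preserves each observed value, and hence by induction each choice of observation.

Write $\mathsf K^V_{ij}$ for the collision kernel, and induct on the number of observations. Initially $V=\{0\}$. The law of $(X_i,X_j)$ is unchanged by an independent Haar matrix $Q\in O(d)$. Colliding $(QX_i,QX_j)$ gives $(QOX_i,QOX_j)$ with $O$ in the stabilizer of $X_i+X_j$. Since $QO$ is again Haar and independent of the rows, the law is preserved.

Fix the current transcript, with conditional law $\pi$. The next vector or set is now deterministic. Let $V'\supseteq V$ be the span after the next observation, and let $i,j$ remain alike. Haar measure absorbs the Haar measure of a subgroup, so $\mathsf K_{ij}^V\mathsf K_{ij}^{V'}=\mathsf K_{ij}^V$. Hence
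\[
\pi\mathsf K_{ij}^{V'}=\pi\mathsf K_{ij}^V\mathsf K_{ij}^{V'}=\pi.
\]
The kernel $\mathsf K_{ij}^{V'}$ also preserves the new observed value $F$. For bounded $f,f'$, it follows that $\E_\pi[f'(F)\mathsf K_{ij}^{V'}f]=\E_\pi[f'(F)f]$. Thus it preserves almost every conditional law given $F$.
\end{proof}

Consider an $\mathcal H$-measurable matching of alike indices. By Lemma~\ref{lem:collision}, we may generate the bank by first drawing a copy $X^\circ$ and then colliding its matched pairs independently. The two banks have the same law and transcript. Given $(\omega,X^\circ)$, a matched pair has the form
\begin{equation}\label{eq:pair}
X_i=\Pi_{U_{ij}}X_i^\circ+\zeta_{ij},\qquad X_j=\Pi_{U_{ij}}X_j^\circ-\zeta_{ij}.
\end{equation}
The $\zeta_{ij}$ are independent and uniform on spheres in $U_{ij}^\perp$, with radii $R_{ij}=\dist(X_i^\circ,U_{ij})$. Outside probability $Ce^{-cd}$, the copy satisfies $\mathcal E$. We assume this for the rest of the appendix.

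Let $V'\supseteq V$ be $\mathcal H$-measurable with $\dim V'\le2T+3$. Call a pair \emph{regular} if both rows satisfy $\|\Pi_{V'}X^\circ\|^2\le d/100$. If $a$ rows fail this condition, (E1) gives $ad/100\le CT(d+a\log(2en))$. Since $T\log n\le\sqrt d$, at most $CT$ pairs are irregular.

For a regular pair, let $x,x'$ be the projections of $X_i^\circ,X_j^\circ$ onto $V^\perp$. Their squared norms lie in $[0.99d,d]$, and $|\ip x{x'}|\le0.11d$. Therefore $d\le\|x+x'\|^2\le3d$, and
\begin{equation}\label{eq:regular}
\begin{gathered}
R_{ij}^2=\frac{\|x\|^2\|x'\|^2-\ip x{x'}^2}{\|x+x'\|^2}\ge\frac d4,\qquad
\Pi_{U_{ij}}X_i^\circ=\Pi_VX_i^\circ+\alpha_i(x+x'),\quad|\alpha_i|\le1,\\
\dist(z,U_{ij})\ge\tfrac12\dist(z,V)\qquad(z\in V').
\end{gathered}
\end{equation}
The last bound holds because $\|\Pi_{V'}(x+x')\|\le\sqrt d/5$.

In the next two lemmas, the hypotheses are $\mathcal H$-measurable events. We bound the probability that they hold while the conclusion fails.

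\begin{lemma}[New directions]\label{lem:new}
Let a vector $o$ and weights $w_i$ on the explored rows be $\mathcal H$-measurable. Suppose there are at least $a\ge d^{1/4}$ disjoint alike pairs with $|w_i-w_j|\ge1/n$. Outside probability $Ce^{-cd}$,
\[
\dist\Bigl(o+\sum_iw_iX_i,\;V\Bigr)\ge c\sqrt{ad}/n.
\]
\end{lemma}

\begin{proof}
Collide these pairs, with $V'=V$. At least $a/2$ are regular. Condition on $(\omega,X^\circ)$ and on the collisions of the other pairs. By \eqref{eq:pair}, the distance is the norm of a fixed vector plus $\sum(w_i-w_j)\zeta_{ij}$ over the regular pairs. Apply \eqref{eq:regular} and (S2).
\end{proof}

\begin{lemma}[Thin wedges]\label{lem:thin}
Let $z\in\mathcal Z_t$, an admissible $h$ and a set $B$ of explored indices be $\mathcal H$-measurable. Suppose $\dist(z,V)\ge\sigma_*$. Put $N_B(\eta)=|\{i\in B:X_i\in W_\eta\}|$ and fix $a\in[d^{1/3},n\eta_*]$. Outside probability $Ce^{-c\min\{a,d\}}$:

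\textup{(i)} $N_B(a/n)\le Ca$;

\textup{(ii)} if $N_B(\eta_*)\ge c_2n\eta_*$, then $N_B(a/n)\ge c_2a/100$.
\end{lemma}

\begin{proof}
Match as many indices as possible within each class, and take $V'=V+\R z$. Discard unmatched rows and irregular pairs. This changes each count by at most $4^T+CT\le d^{1/4}$, which is negligible compared with $a$. Condition on $(\omega,X^\circ)$. For a remaining row and $\eta\le\eta_*$, let $p_i(\eta)$ be the conditional probability that $X_i\in W_\eta$.

\textbf{Coordinates.} Let $d'=\dim U_{ij}^\perp$, so $R_{ij}/\sqrt{d'}\in[1/2,2]$. By \eqref{eq:pair} and \eqref{eq:regular}, there is a vector $v=(v_1,v_2)$ with a density $\phi$ as in (S1) such that
\[
g_z(X_i)=\sigma(v_1-\nu),\qquad h(X_i)=b_i+\kappa_1v_1+\kappa_2v_2.
\]
The coefficients depend on $i$ and satisfy $\sigma\ge\sigma_*/4$ and $\|\kappa\|\le2$. Moreover,
\[
|b_i|\le2K+|\ip{X_i^\circ}{\Pi_Vu}|+|\ip{X_i^\circ}{\Pi_{V^\perp}u}|+|\ip{X_j^\circ}{\Pi_{V^\perp}u}|.
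\]

\textbf{Rows with $|b_i|>4M$.} By (E3), there are at most $3d$ such rows, and their values $1+|b_i|$ sum to at most $CdM$. The wedge lies in $\{\sigma|v_1-\nu|\le\eta(|b_i|+2\|v\|)\}$. Summing over shells as in Lemma~\ref{lem:wedge} gives $p_i(\eta)\le C\eta(1+|b_i|)/\sigma_*$. These rows contribute at most $C\eta dM/\sigma_*\le\gamma^{1/3}n\eta$ in total.

\textbf{Rows with $|b_i|\le4M$.} For fixed $v_2$, the section of $W_\eta$ is an interval with endpoint $\nu$ and length
\[
\frac{\eta|h_0|}{\sigma+\eta\kappa_1},\qquad h_0=b_i+\kappa_1\nu+\kappa_2v_2.
\]
Since $\eta/\sigma\le4\gamma^{1/5}$, this length is within a factor two of $\eta|h_0|/\sigma$.

If $|\nu|,|v_2|\le M$, the length is at most $CM\gamma^{1/5}$. By (S1), the density on the interval is then within a factor two of $\phi(\nu,v_2)$. Otherwise, the length is at most $16(\eta/\sigma)\|(\nu,v_2)\|\le\|(\nu,v_2)\|/2$, and the density on the interval is at most $Ce^{-(\nu^2+v_2^2)/16}$. All sections of this second kind contribute at most $C(\eta/\sigma)e^{-M^2/32}\le\gamma\eta$. Hence
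\[
\tfrac14\eta\Gamma_i\le p_i(\eta)\le4\eta\Gamma_i+\gamma\eta,\qquad
\Gamma_i=\frac{\mathbf 1\{|\nu|\le M\}}\sigma\int_{-M}^M|h_0|\,\phi(\nu,v_2)\,dv_2,
\]
where $\Gamma_i$ does not depend on $\eta$.

\textbf{Comparison of scales.} Put $m(\eta)=(n\eta)^{-1}\sum p_i(\eta)$, summed over the remaining rows of $B$. We have shown that
\[
m(\eta)\le16\,m(\eta')+2\gamma^{1/3}\qquad(0<\eta,\eta'\le\eta_*).
\]
Each count is a sum over independent pairs of variables in $[0,2]$. By Chernoff's bound, such a sum $S$ lies in $[\E S/2-x,2\E S+x]$ outside probability $2e^{-cx}$. Apply this at $\eta=a/n$ and $\eta=\eta_*$, with $x=c_2n\eta/200$.

On $\mathcal E$ for the collided bank, (E2) and Lemma~\ref{lem:wedge} give $N_B(\eta_*)\le Cn\eta_*$. Thus $m(\eta_*)\le C$ and $m(a/n)\le C$, proving (i). Under the hypothesis of (ii), we get $m(\eta_*)\ge0.49c_2$ and $m(a/n)\ge0.03c_2$, proving (ii).
\end{proof}

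\section{Proof of Theorem~\ref{thm:avalanche}}\label{app:avalanche}

We treat three perturbed trajectories together. In each, $y_0=q$, and $y_{t+1}$ is the mean of a bank $D'$ over a gate $J_t$, plus $\xi_{t+1}$. For an empty gate, the mean is replaced by $y_t$. Unless specified otherwise, $J_t=I(D',y_t)$.

\begin{itemize}
\item[(a)] $D'$ has its first $k\le d$ rows redrawn, and $\xi_t=0$.
\item[(b)] $D'=D$ and $\xi_t\sim\mathcal N(0,kn^{-2}\mathrm{Id})$, for a real $k\in[1,d]$.
\item[(c)] $D'=D$, $k\in[\sqrt d,d]$ and $\xi_1=0$. The later $\xi_t$ are centered isotropic Gaussians with variance at most $kn^{-2}$ per coordinate. With independent standard logistic variables $L_i$, we take $J_1=\{i:g_{z_1}(X_i)+kL_i/n\ge0\}$.
\end{itemize}

\begin{proposition}\label{prop:main}
The conclusions of Theorem~\ref{thm:avalanche} hold for $(y_t,J_t)$ in case \textup{(a)}, and in case \textup{(b)} without the restriction to $\mathcal A$. In case \textup{(c)}, outside probability $Ce^{-c\sqrt d}$,
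\[
1+\sum_ie^{-n|g_{z_1}(X_i)|/k}\le Ck,
\]
and $n\|y_t-z_t\|\le Ca_{t-1}$ whenever $2\le t\le T$ and $a_{t-2}\le cd/\ell$. In all cases, outside the same exceptional events, all gates have at least $m_0$ members, $y_t\in\mathcal Z_t$, and $\|y_t-z_t\|\le C^T\gamma\ell^{3/2}$.
\end{proposition}

Theorem~\ref{thm:avalanche} is case (a).

\begin{proof}
Explore the rows shared by $D$ and $D'$. Let $\mathcal H_t$ observe, in order for $s<t$, the products with $z_s,y_s$ and the sums over the explored parts of $I_s,J_s$. It determines $z_t$ and $y_t$. Let $\mathcal H_t^+$ also observe the products with $z_t,y_t$, so that it determines $I_t$ and $J_t$. The spans of these two transcripts are $V_{t-1}$ and $V_t$, where $V_t=\operatorname{span}\{z_s,y_s:s\le t\}$. We begin with cases (a) and (b).

\medskip\noindent\textbf{Coarse control.}
Outside probability $Ce^{-cd}$, the event $\mathcal E$ holds and every $\|\xi_t\|\le2\sqrt{kd}/n$. By \eqref{eq:sparse}, Lemma~\ref{lem:coarse} applies with $x=C\gamma M$. This proves the last sentence of the proposition. In particular, $y_t$ and $z_t$ are within $\gamma^{2/5}$ of $\bar z_t$.

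Call an explored row \emph{ordinary} if, for every $s\le T$, its margins at $z_s$ and $y_s$ are within $\gamma^{1/3}$ of $\mu_s(\ip{X_i}{\hat q}-\tau_s)$. By (E3), all but $CTd$ rows are ordinary. Let $B_t$ consist of the explored indices that, for each $s<t$, lie in both $I_s,J_s$ if $\tau_s<\tau_t$, and in neither if $\tau_s>\tau_t$. This is an $\mathcal H_t$-measurable set of alike indices, for both $\mathcal H_t$ and $\mathcal H_t^+$.

The thresholds are $\lambda$-separated and $\gamma^{1/3}<\lambda/(4K)$. Hence $B_t$ contains every ordinary row with $|\ip{X_i}{\hat q}-\tau_t|\le\lambda/2$. Apply (S1) and (E2) to the two slabs
\begin{equation}\label{eq:slabs}
\lambda/4\le\pm(\ip x{\hat q}-\tau_t)\le\lambda/2.
\end{equation}
Since $Td$ is negligible compared with $\lambda n$, we obtain
\begin{equation}\label{eq:reservoir}
|B_t\cap I_t\cap J_t|\ge c\lambda n,\qquad |B_t\setminus(I_t\cup J_t)|\ge c\lambda n\ge d.
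\end{equation}

\medskip\noindent\textbf{Each update creates a new direction.}
Match rows across the two sets in \eqref{eq:reservoir}. Apply Lemma~\ref{lem:new} to $\mathcal H_t^+$ with $w_i=\mathbf 1\{i\in I_t\}/|I_t|$, putting the unexplored rows into $o$. Outside probability $CTe^{-cd}$,
\begin{equation}\label{eq:innovation}
\dist(z_{t+1},V_t)\ge c\sqrt{\lambda\gamma}\ge\sigma_*\qquad(0\le t<T).
\end{equation}
Lemma~\ref{lem:thin} therefore applies to $\mathcal H_t$ and $z=z_t$ for $1\le t\le T$.

If $y_t\ne z_t$, take $h$ from \eqref{eq:h}. By Lemma~\ref{lem:wedge} and (E2), at least $2c_2n\eta_*$ rows lie in $W_{\eta_*}$. By (E3), all but $CTd$ of them are ordinary and have $|h(X_i)|\le2M$. Such a row has $|g_{z_t}(X_i)|\le2M\eta_*$, so it belongs to $B_t$. Thus
\begin{equation}\label{eq:coarsewedge}
N_{B_t}(\eta_*)\ge c_2n\eta_*.
\end{equation}

\medskip\noindent\textbf{Lower bound.}
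In case (b), $y_1-z_1=\xi_1$, so $n\|y_1-z_1\|\ge a_1/2$ outside probability $e^{-cd}$. In case (a), condition on $D'$, on all products with $\hat q$, and on the rows of $D$ outside $I_0\cap[k]$. The components orthogonal to $\hat q$ of the remaining rows are independent and uniform on spheres. By (S1), their radii exceed $\sqrt d/2$ outside probability $Ce^{-cd}$. They enter $z_1$ with weight at least $1/n$ and do not enter $y_1$. Hence (S2) gives $n\|y_1-z_1\|\ge ca_1$ on $\mathcal A$, outside probability $Ce^{-cd}$.

Suppose that $n\|y_t-z_t\|\ge c_3a_t$ for a small constant $c_3$. Then $W_{c_3a_t/n}\subseteq W_{\|y_t-z_t\|}$. Since $\sqrt d\le a_t\le d$, Lemma~\ref{lem:thin}(ii) and \eqref{eq:coarsewedge} give
\[
|B_t\cap(I_t\triangle J_t)|\ge c_2c_3a_t/100.
\]
For $t<T$, use \eqref{eq:reservoir} to match this many switched rows with rows of $B_t$ outside both gates. Apply Lemma~\ref{lem:new} to $\mathcal H_t^+$ with
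\[
w_i=\frac{\mathbf 1\{i\in J_t\}}{|J_t|}-\frac{\mathbf 1\{i\in I_t\}}{|I_t|},
\]
putting the noise and the unexplored rows into $o$. A switched row has $|w_i|\ge1/n$, and its partner has weight zero. Therefore
\[
n\|y_{t+1}-z_{t+1}\|\ge c\sqrt{c_3a_td}=c\sqrt{c_3}\,a_{t+1}\ge c_3a_{t+1},
\]
provided $c_3\le c^2$. The induction closes with one constant for all $t$.

\medskip\noindent\textbf{Upper bound.}
If $k\le cd/\ell$, then \eqref{eq:sparse} and the noise bound give $n\|y_1-z_1\|\le C_3a_1$ for a large constant $C_3$. Suppose $n\|y_t-z_t\|\le C_3a_t$. Apply Lemma~\ref{lem:thin}(i) with $B$ the set of all explored indices. At most $CC_3a_t$ of them switch, and none do if $y_t=z_t$. There are at most $2k\le2a_t$ unexplored pooled rows. If $a_t\le cd/\ell$, with $c$ small in terms of $C_3$, then \eqref{eq:sparse} yields
\[
n\|y_{t+1}-z_{t+1}\|\le C\sqrt{C_3a_td}+2\sqrt{kd}\le C_3a_{t+1}.
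\]
The two inductions use $O(T)$ exceptional events, each of probability at most $Ce^{-ca_1}$. Their union has probability at most $Ce^{-c\sqrt{kd}}$.

\medskip\noindent\textbf{Case (c).}
The bound \eqref{eq:innovation} at $t=0$ concerns only $D$, so it still holds. For each integer $j\ge1$,
\[
|\{i:|g_{z_1}(X_i)|<jk/n\}|\le Cjk.
\]
For $jk/n\le\eta_*$, this is Lemma~\ref{lem:thin}(i) with $h=\pm1$. For larger $j$, it follows from (E2). The total failure probability is at most $Cne^{-c\sqrt d}$, which is absorbed because $\log n\le d^{1/4}$. Summing against $e^{-(j-1)}$ proves the displayed bound of the proposition.

Given $D$, row $i$ belongs to $I_1\triangle J_1$ independently, with probability at most $e^{-n|g_{z_1}(X_i)|/k}$. Thus $|I_1\triangle J_1|\le Ck$ outside probability $e^{-ck}$. By \eqref{eq:sparse}, coarse control holds as before. Declare these $Ck$ rows not ordinary. Then \eqref{eq:reservoir} and \eqref{eq:innovation} follow as above. Finally, if $k\le cd/\ell$, then \eqref{eq:sparse} gives $n\|y_2-z_2\|\le Ca_1$. The upper induction now runs from $t=2$, with $a_{t-1}$ in place of $a_t$.
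\end{proof}

\section{Proof of Theorem~\ref{thm:privacy}}

\begin{proof}
Let $D,D'$ differ at index $j$. If two sets agree outside $j$, their weight vectors satisfy
\begin{equation}\label{eq:weights}
\|w\|_1\le1,\qquad\|w\|_\infty\le m_0^{-1},\qquad\|w-w'\|_1\le2m_0^{-1},\qquad|w_i-w_i'|\le m_0^{-2}\quad(i\ne j).
\end{equation}
The corresponding averages differ by at most $4\sqrt d/m_0$. The naive recursion is therefore $\rho$-zero-concentrated DP, which gives its stated guarantee \citep{bs}.

\textbf{Margins and test.} For $i\ne j$, \eqref{eq:weights} shows that $(Gw)_i$ changes by at most $4\Lambda/m_0+d/m_0^2$. Likewise $w^\top Gw$ changes by at most $8\Lambda/m_0+4d/m_0^2$. Hence $|\hat g_i-\hat g_i'|\le\Delta$. For $\varepsilon\le\sqrt d$ and large $C_2$, we have $\Delta\le\vartheta$. It follows that
\[
\Psi'\le2+e\sum_{i\ne j}e^{-|\hat g_i|/\vartheta}\le e\Psi,
\]
and symmetrically. The test is thus $(\varepsilon/4,0)$-DP. If $\Psi>e^2\Psi_0$, it passes on $D$ with probability at most $e^{-\varepsilon/4}$. This proves the DP inequality for the ordered pair $(D,D')$ in that case.

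\textbf{Memberships and releases.} Suppose $\Psi\le e^2\Psi_0$, and condition on passing. Put $u_i=\hat g_i/\vartheta$, $v_i=u_i-u_i'$ and $\chi(u)=\log(1+e^u)$. Since $\chi''(u)\le e^{-|u|}$, the order-two R\'enyi divergence between the membership bits outside $j$ is
\[
\sum_{i\ne j}\{\chi(u_i+v_i)+\chi(u_i-v_i)-2\chi(u_i)\}\le e(\Delta/\vartheta)^2\Psi\le\varepsilon/4.
\]
Given these bits and the earlier releases, each release adds at most $\varepsilon/(4T)$. For $Y_2$, this holds for any two values of the $j$th bit. It persists after averaging over that bit, by joint convexity of $(p,p')\mapsto\int p^2/p'$. The bit is used nowhere else.

By composition, the output laws $Q,Q'$ given passing have order-two divergence at most $\varepsilon/2$. Markov's inequality gives $Q(F)\le e^{3\varepsilon/4}Q'(F)+e^{-\varepsilon/4}$. Combining this with the test proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

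Rounding $Y_T$ to an arbitrarily fine grid preserves privacy, so we may assume a countably valued output. The next lemma is a max-information bound for product laws, in the spirit of \citet{rrst}. We include a proof of the form needed here.

\begin{lemma}\label{lem:decouple}
Let $Y$ and $Y'$ be outputs of an $(\varepsilon,\delta)$-DP mechanism, run with independent randomness on $D$ and on the bank $D'$ whose first $k$ rows are redrawn. For measurable $F$,
\[
\PP\{(D,Y)\in F\}\le(2e^\varepsilon)^k\,\PP\{(D,Y')\in F\}+2k\delta.
\]
If $\varepsilon\le1$ and $k\varepsilon^2\ge1$, then also
\[
\PP\{(D,Y)\in F\}\le e^{21k\varepsilon^2}\,\PP\{(D,Y')\in F\}+\tfrac14+8k\delta/\varepsilon.
\]
\end{lemma}

\begin{proof}
Condition on $X_{k+1},\dots,X_n$. Let $Q_j$ be the law of $Y$ given $X_1,\dots,X_j$, and put $L_j=\log(Q_j(Y)/Q_{j-1}(Y))$. The log-likelihood ratio of $(D,Y)$ to $(D,Y')$ is $\sum_jL_j$. By independence and DP, $Q_j(E)\le e^\varepsilon Q_{j-1}(E)+\delta$ for all $E$, and the same holds with the two laws exchanged. Taking $E=\{Q_j>2e^\varepsilon Q_{j-1}\}$ gives $Q_j(E)\le2\delta$. A union bound proves the first claim.

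Similarly, for $\varepsilon\le1$, the set $E_j=\{|\log(Q_j/Q_{j-1})|>2\varepsilon\}$ has mass at most $4\delta/\varepsilon$ under both laws. Let $\tilde L_j=L_j\mathbf 1\{Y\notin E_j\}$. Given $(Y,X_1,\dots,X_{j-1})$, the row $X_j$ has density $e^{L_j}$ with respect to $P$. Since $x\le1-e^{-x}+4x^2$ for $|x|\le2$, the conditional mean of $\tilde L_j$ is at most $\pi_j+16\varepsilon^2$. Here $\pi_j=P\{x_j:Y\in E_j\}$ and $\E\pi_j\le4\delta/\varepsilon$.

The martingale part of $\sum_j\tilde L_j$ has variance at most $4k\varepsilon^2$. It therefore exceeds $4k\varepsilon^2$ with probability at most $1/4$. Outside a further probability $8k\delta/\varepsilon$, we have $\sum_j\pi_j\le1$ and $\tilde L_j=L_j$ for all $j$. Then $\sum_jL_j\le21k\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lfloor c_4d/\varepsilon^2\rfloor\ge1$ with $c_4$ small. Let $2\alpha=ca_T/n$ be the lower bound on the displacement in Theorem~\ref{thm:avalanche}(i). Define
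\[
\pi=\sup_y\PP\{\mathcal A,\ \|z_T-y\|<\alpha\mid X_{k+1},\dots,X_n\}.
\]
Given these rows, $D$ and $D'$ are independent copies. Therefore
\[
\E\pi^2\le\PP\{\mathcal A,\ \|z_T-z_T'\|<2\alpha\}\le Ce^{-c\sqrt{kd}}.
\]
The output $Y'$ is also conditionally independent of $D$. Lemma~\ref{lem:decouple} gives
\[
\PP\{\mathcal A,\ \|Y_T-z_T\|<\alpha\}\le e^{2k\varepsilon}\,\E\pi+2k\delta
\le Ce^{(2\sqrt{c_4}-c/2)\sqrt{kd}}+2c_4.
\]
For small $c_4$ and large $d$, this is at most $p_0/4$. Since $\PP(\mathcal A)\ge p_0/2$, the risk is at least
\[
p_0\alpha^2/4\ge c\gamma^2(k/d)^{2^{1-T}}\ge c\gamma^2\varepsilon^{-2^{2-T}}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Outside the exceptional events of Proposition~\ref{prop:main}, neither the floor $m_0$ nor the projection in \eqref{eq:release} has any effect. The squared loss is always at most $4d$. Events of probability $Cn^{-6}$, including those of probability $Ce^{-c\sqrt d}$, are therefore negligible in the upper bounds.

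(i) Put $k=n\vartheta=C_2d\log n/\varepsilon\in[\sqrt d,d]$. By (S1), no inner product is clipped outside probability $n^{-6}$. When also $|I_0|\ge m_0$, we have $\hat g_i=g_{z_1}(X_i)$. Since $T\le\log n$, the variance in \eqref{eq:release} is at most $k/n^2$ for large $C_2$.

Case (c) of Proposition~\ref{prop:main} gives $\Psi\le Ck$, with $C$ independent of $C_2$. On the other hand,
\[
\Psi_0\ge\frac{c\varepsilon k^2}{d\log n}=cC_2k.
\]
Thus $\Psi\le\Psi_0$ for large $C_2$, and the test fails with probability at most $e^{-\varepsilon/4}\le n^{-6}$. Outside these events, $Y_t$ is the trajectory $y_t$ of case (c) for $t\ge2$.

If $\varphi\le c/\ell$ with $c$ small, then $a_{T-2}\le C_2d\varphi$ satisfies the condition of the proposition. The squared error is at most $Ca_{T-1}^2/n^2\le C\gamma^2\varphi$. Otherwise it is at most $C^T\gamma^2\ell^3\le C^T\ell^4\gamma^2\varphi$.

(ii) The naive recursion is case (b) with $k=8Tdn^2/(m_0^2\rho)\asymp Td/\rho$, which lies in $[1,d]$. Now
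\[
a_T^2/n^2=\gamma^2a_{T-1}/d,\qquad a_{T-1}/d=(k/d)^{2^{1-T}}\asymp\rho^{-2^{1-T}},
\]
because $T^{2^{1-T}}$ is bounded. Both claims follow from Proposition~\ref{prop:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
\textbf{Upper bound.} Let $C_4\ge8$ be a constant for which Theorem~\ref{thm:upper}(i) applies when $\varepsilon\ge C_4\log n$. In that range, THAW is $(\varepsilon,n^{-2})$-DP and has the claimed risk.

If $\varepsilon\le C_5\sqrt{T\gamma\log n}$, output the population trajectory. By Lemma~\ref{lem:coarse}, its risk is at most $C^T\ell^2\gamma$, while $\psi\ge c\gamma/(T\log n)$.

In the remaining range, use the naive recursion with $\rho=c\varepsilon^2/\log n$. It is $(\varepsilon,n^{-2})$-DP by Theorem~\ref{thm:privacy}. Outside probability $Ce^{-cd}$, all noise vectors have norm at most $C\gamma\sqrt{T\log n}/\varepsilon$, which is at most $\sqrt\gamma$ for large $C_5$. Lemma~\ref{lem:coarse} bounds the risk by $C^T\gamma^2(\varepsilon^{-2}\log n+\ell^3)$. Here $\psi\ge c\gamma^2\max\{\varepsilon^{-2},1/\log n\}$, which gives the claim.

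\medskip\noindent\textbf{Lower bound.} Theorem~\ref{thm:lower} covers $\varepsilon\ge1$. Let $\sqrt\gamma\le\varepsilon\le\varepsilon_0=c_6\sqrt{\lambda/T}$, and put $k=\lfloor c_5d/\varepsilon^2\rfloor\le n$. Choose $c_5$ small, and then $c_6$ small enough that $\lambda k$ exceeds a large multiple of $Td$.

Explore only the first $k$ rows of $D$. Include in $\omega$ the other rows and the output $Y'$ of Lemma~\ref{lem:decouple}, and take $\mathcal E$ for $D$ alone. Use the transcript $\mathcal H_{T-1}^+$ of Appendix~\ref{app:avalanche}, with $y_t=z_t$. By Chernoff's bound, each slab \eqref{eq:slabs} at $t=T-1$ contains at least $c\lambda k$ explored rows, outside probability $2e^{-d}$. At most $CTd$ explored rows are not ordinary. Thus at least $c\lambda k/2$ disjoint alike pairs have one row inside $I_{T-1}$ and one outside.

Apply Lemma~\ref{lem:new} with $-Y'$ included in $o$. It gives
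\[
\PP\{\|z_T-Y'\|<c\sqrt{\lambda kd}/n\}\le Ce^{-cd}.
\]
By the second part of Lemma~\ref{lem:decouple}, the same event for $Y_T$ has probability at most
\[
Ce^{(21c_5-c)d}+\tfrac14+8n^{-1/2}\le\tfrac12.
\]
Hence $\Rstar\ge c\lambda\gamma^2/\varepsilon^2$. Finally, $\Rstar$ is nonincreasing in $\varepsilon$. The bounds at $\varepsilon=\sqrt\gamma$ and $\varepsilon=1$ therefore cover $\varepsilon<\sqrt\gamma$ and $\varepsilon_0<\varepsilon<1$, since $\lambda$ and $\varepsilon_0^2$ are at least $C^{-T}$.
\end{proof}

\end{document}
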